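# The Complexity of Soft Constraint Satisfaction with Several Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of valued constraint satisfaction over a finite domain is known for every finite language whose costs are single rational numbers or infinity. In this paper we study costs that are vectors of $d$ non-negative rationals, for a fixed $d$, ordered coordinatewise. The task is to find all Pareto-optimal costs, or to decide whether a budget can be met.

We classify every finite Boolean language, for every $d$. Seven of the eight tractable classes found by Cohen, Cooper, Jeavons and Krokhin for $d=1$ remain tractable. The submodular class must be restricted to languages whose cost differences are all multiples of one non-negative vector. All other Boolean languages are NP-hard under Turing reductions. Over an arbitrary finite domain we prove a dichotomy, with a decidable criterion, for finite languages containing all crisp unary constraints. We also prove a dichotomy for all finite languages when constraints carry weights written in binary. Finally, we give a language with three values and two objectives whose unweighted problem is neither tractable nor NP-hard, unless FPT = W[1] or NP is contained in quasi-polynomial time.

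**Keywords:** soft constraints, valued constraint satisfaction, multi-objective optimisation, partially ordered costs, tractability, multimorphism.

## 1 Introduction

A soft constraint assigns a cost to each combination of values for its variables. In the valued constraint framework these costs are totally ordered, so any two assignments can be compared. Many applications instead involve several resources, each with its own budget. Costs are then only partially ordered, and an instance may have many incomparable best solutions. Such problems can be modelled with semirings [1], and general algorithms have been designed for them [18]. Here we ask which choices of cost function make them solvable in polynomial time.

**Example 1.1** Each module of a program must run either on a phone or on a server. Each placement uses amounts of time and energy taken from a fixed finite table, and there is a budget for each resource. Consider two versions of this problem:

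- Certain pairs of modules must be placed together, and certain pairs must be placed apart.
- Certain pairs of modules incur a fixed non-zero penalty if they are placed apart.

With one resource both versions are easy, the second being a minimum cut problem. With two resources the first remains tractable. The second is NP-hard as soon as the table allows a module to save time at the expense of energy (see Theorem 6.2). □

For a single objective the theory is complete. Cohen, Cooper, Jeavons and Krokhin [6] showed that a Boolean language is tractable if it has one of eight multimorphisms, and NP-hard otherwise. Dichotomies followed for conservative languages [15] and finite-valued languages [19] over every finite domain. The general case was settled by combining the results of [14, 16] with the dichotomy of Bulatov and Zhuk [4, 20]. The Boolean classification has also been refined for planar instances [10] and, for costs in $\{0,1\}$, in the parameterized setting [13]. All of these results concern totally ordered costs.

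Whether multimorphisms can describe tractable languages with partially ordered costs was raised in Section 8 of [6]. We know of no classification of this kind, although individual problems have been studied. For example, minimum $s$–$t$ cut with two objectives is strongly NP-hard [17], as is the knapsack problem with precedence constraints [12]. The closest classifications concern *crisp* languages with a global cardinality constraint. They are due to Creignou, Schnoor and Schnoor [7] in the Boolean case, and to Bulatov and Marx [5] in general.

In this paper we treat finite languages whose costs are vectors of a fixed number $d$ of non-negative rationals, or infinity. Hardness is with respect to polynomial-time Turing reductions. Our results are as follows.

- We classify all Boolean languages by an explicit list of eight conditions (Theorem 6.2). For $d=1$ this list is the one in [6].
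- Over every finite domain, we show that each language containing all crisp unary constraints is tractable or NP-hard, and that the criterion is decidable (Theorem 5.6 and Proposition 5.8).
- Over every finite domain, we classify all languages when constraints have weights written in binary (Theorem 3.1).
- We show that, without weights or unary constraints, the dichotomy already fails for three values and two objectives, unless FPT = W[1] or NP is contained in quasi-polynomial time (Theorem 7.1).

The classifications for $d=1$ are used as black boxes, so the new content lies in the case $d\ge2$. Classifying pairs of domain values is an idea from the study of conservative languages [3, 15]. The decomposition in Section 5.2 adapts the method of Bulatov and Marx [5]. The main new step is in Section 5.1, where an algorithm for a single objective is used to discard values without losing any Pareto-optimal cost. This includes costs that minimise no linear combination of the objectives.

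## 2 Definitions

Fix a finite set $D$ and an integer $d\ge1$.

**Definition 2.1** The set of costs is $\Omega_d=\mathbb{Q}_{\ge0}^d\cup\{\infty\}$. Vectors are added and compared coordinatewise, and $\infty$ is an absorbing greatest element. A **language** is a finite set $\Gamma$ of functions $\phi:D^r\to\Omega_d$, of various arities $r$. We write $\mathrm{Feas}(\phi)$ for the set of tuples on which $\phi$ is finite. A function is **crisp** if its only finite value is $0$.

An **instance** $\mathcal P$ consists of variables and constraints, each constraint applying a function from $\Gamma$ to a tuple of variables. Both variables and constraints may be repeated. The cost $\mathrm{Cost}_{\mathcal P}(x)$ of an assignment $x$ is the sum of the costs of the constraints. An assignment is **feasible** if its cost is finite, and an instance is feasible if it has such an assignment.

After scaling, we may assume that all finite costs are integer vectors. Every finite cost of $\mathcal P$ then lies in $\{0,\dots,B\}^d$, where $B$ is linear in the number of constraints.

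**Definition 2.2** The **front** of $\mathcal P$ is the set of minimal costs of feasible assignments. If it has exactly one point, we denote that point by $\iota(\mathcal P)$ and call the assignments attaining it **ideal**.

The problem $\mathrm{Budget}(\Gamma)$ asks, given $\mathcal P$ and a finite vector $b$, whether some assignment has cost at most $b$. We call $\Gamma$ **tractable** if the front, with an assignment for each of its points, can be computed in polynomial time. We call $\Gamma$ **NP-hard** if $\mathrm{Budget}(\Gamma)$ is NP-hard under polynomial-time Turing reductions.

For $\lambda\in\mathbb N^d$, the **$\lambda$-cost** of $x$ is $\lambda\cdot\mathrm{Cost}_{\mathcal P}(x)$, where $\lambda\cdot\infty=\infty$. For $\lambda=(1,\dots,1)$ we call this the **total cost**, and we write $\Gamma_\Sigma$ for the corresponding language with one objective. Two observations will be used repeatedly:

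- If an instance has an ideal assignment, then its ideal assignments are exactly those of least total cost.
- If $\Gamma_\Sigma$ is NP-hard then so is $\Gamma$, since the least total cost can be found by trying all budgets in $\{0,\dots,B\}^d$.

**Theorem 2.3** ([4, 14, 16, 20]) *For $d=1$, every language is tractable or NP-hard, according to a decidable algebraic condition. In the tractable case the algorithm remains polynomial when constraints have positive integer weights written in binary.*

**Definition 2.4** A tuple $\langle f_1,\dots,f_k\rangle$ of $k$-ary operations on $D$ is a **multimorphism** of $\Gamma$ if, for every $\phi\in\Gamma$ and all argument tuples $t_1,\dots,t_k$,
$$\sum_{i=1}^k\phi(f_i(t_1,\dots,t_k))\le\sum_{i=1}^k\phi(t_i).$$
Here the operations act coordinatewise and the inequality is in $\Omega_d$.

Thus $\Gamma$ has a multimorphism exactly when each of its $d$ objectives does. On $\{0,1\}$ we write $\mathbf 0,\mathbf 1$ for the constant operations, and Mjrty, Mnrty for the ternary majority and minority operations.

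**Theorem 2.5** ([6, Theorem 7.1]) *For $d=1$, a language over $\{0,1\}$ is tractable if it has one of the multimorphisms $\langle\mathbf0\rangle$, $\langle\mathbf1\rangle$, $\langle\mathrm{Max},\mathrm{Max}\rangle$, $\langle\mathrm{Min},\mathrm{Min}\rangle$, $\langle\mathrm{Min},\mathrm{Max}\rangle$, $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mjrty}\rangle$, $\langle\mathrm{Mnrty},\mathrm{Mnrty},\mathrm{Mnrty}\rangle$, $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mnrty}\rangle$. Otherwise it is NP-hard.*

**Definition 2.6** Let $g$ map a product of two-element sets to $\mathbb Q_{\ge0}\cup\{\infty\}$. We call $g$ **separable** if it is identically infinite, or its coordinates can be partitioned into **blocks** such that:

- $\mathrm{Feas}(g)$ is the product of its projections onto the blocks;
- each block is either a single coordinate with one feasible value, or has exactly two feasible tuples, which differ in every coordinate;
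- on $\mathrm{Feas}(g)$, the function $g$ is a sum of functions of the individual blocks.

Two coordinates in the same block are **tied**.

The blocks depend only on $\mathrm{Feas}(g)$. Let $s,t\in\mathrm{Feas}(g)$, and obtain $s',t'$ by exchanging their values on a set $J$ of coordinates. If $g$ is separable and $J$ splits no block on which $s$ and $t$ differ, then
$$g(s')+g(t')=g(s)+g(t).\tag{1}$$

By [6, Theorem 6.25], a Boolean function with one objective is separable if and only if it has the multimorphism $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mnrty}\rangle$.

## 3 Trade-offs

We begin with the weighted problem, in which any conflict between the objectives causes hardness.

**Theorem 3.1** *Let $\Gamma$ be any language, and allow each constraint a positive integer weight written in binary. If every feasible instance has an ideal assignment and $\Gamma_\Sigma$ satisfies the tractability condition of Theorem 2.3, then the front can be computed in polynomial time. Otherwise the weighted budget problem is NP-hard.*

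**Proof:** Weights can be replaced by repetitions, so they do not affect whether all feasible instances have ideal assignments. If they all do, the result follows from Theorem 2.3 and the two observations preceding it.

Otherwise let $\mathcal Q$ be a feasible instance with no ideal assignment, and let $S$ be its set of finite costs. Choose $p\in S$ of least total cost. Some coordinate $j$ is not minimised by $p$. Starting from $\lambda=(1,\dots,1)$, increase $\lambda_j$ to the last value at which $p$ still minimises the $\lambda$-cost. After scaling, $\lambda$ is a positive integer vector whose set $S'\subseteq S$ of minimisers has at least two elements.

Choose $\mu\in\mathbb Z^d$ taking distinct values on $S'$, and let $s_0,s_1\in S'$ give its smallest and second smallest values. Put $\sigma(s)=\mu\cdot(s-s_0)$.

We reduce from Exact Cover [11]. Let $E_1,\dots,E_m$ be non-empty sets with union $\{1,\dots,n\}$. Fix $N>m\max_{S'}\sigma$, and take disjoint copies of $\mathcal Q$ with weights $w_i=\sum_{j\in E_i}N^j$. Set
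$$b=\Big(\sum_i w_i\Big)s_0+\Big(\sum_jN^j\Big)(s_1-s_0).$$
An exact cover gives an assignment of cost $b$, by using $s_1$ in the chosen copies and $s_0$ in the others.

Conversely, suppose that the copies have costs $c_i$ with $\sum_i w_ic_i\le b$. Applying $\lambda$ shows that every $c_i$ lies in $S'$ and that equality holds. Applying $\mu$ and comparing digits in base $N$ gives $\sum_{i:\,j\in E_i}\sigma(c_i)=\sigma(s_1)$ for every $j$. Since $\sigma(s_1)$ is the least positive value of $\sigma$, the sets with $c_i\ne s_0$ form an exact cover. □

From now on constraints are unweighted, and conflicts between objectives need not cause hardness.

**Definition 3.2** A **list language** is one that contains, for every non-empty $A\subseteq D$, the crisp unary function with feasible set $A$.

In an instance over a list language, the **list** $L_v$ of a variable $v$ is the set of values allowed by its constraints of this kind. We write $\mathcal P[v=a]$ for the instance with $L_v$ restricted to $\{a\}$. For feasible assignments $x,y$, we write $\mathcal P[x,y]$ for the instance with every list $L_v$ restricted to $\{x(v),y(v)\}$. Until the end of Section 5, $\Gamma$ is a list language.

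**Definition 3.3** A pair $\{a,c\}\subseteq D$ is a **trade-off pair** if there are an instance $\mathcal Q$ and a variable $w$ such that $\iota(\mathcal Q[w=a])$ and $\iota(\mathcal Q[w=c])$ exist and are incomparable. We call $(\mathcal Q,w)$ a **witness** for the pair.

To **attach** $(\mathcal Q,w)$ to a variable $v$ is to add a copy of $\mathcal Q$ in which $w$ is replaced by $v$ and all other variables are new.

**Lemma 3.4** *If $\mathcal P$ is feasible and none of its lists contains a trade-off pair, then $\mathcal P$ has an ideal assignment.*

**Proof:** We use induction on the total size of the lists. Suppose that $x$ and $y$ attain distinct points of the front, and choose $v$ with $x(v)\ne y(v)$. By induction, $\mathcal P[x,y][v=x(v)]$ has an ideal assignment. Its cost is that of $x$, since the cost of $x$ is minimal. The same holds for $y$. Hence $\{x(v),y(v)\}$ is a trade-off pair, a contradiction. □

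**Lemma 3.5** *Let $\{a',c'\}$ be a trade-off pair and let $a\ne c$. Suppose that the values taken by two variables $(v,w)$ in the feasible assignments of some instance are exactly $(a,a')$ and $(c,c')$. Then $\{a,c\}$ is a trade-off pair.*

**Proof:** Call the instance $\mathcal P$. Choose feasible assignments $x,y$ with $x(v)=a$ and $y(v)=c$ at minimum Hamming distance. In $\mathcal P[x,y]$, the only feasible assignment with $v=a$ is $x$, since any other would be closer to $y$. Similarly, the only one with $v=c$ is $y$.

Attach to $w$ a number $M$ of copies of a witness for $\{a',c'\}$, with ideal costs $p$ and $q$. The ideal costs for $v=a$ and $v=c$ become $\mathrm{Cost}_{\mathcal P}(x)+Mp$ and $\mathrm{Cost}_{\mathcal P}(y)+Mq$. These are incomparable for large $M$. □

We can now state the condition that governs tractability. Let $\Lambda$ consist of the $d$ unit vectors and the vector $(1,\dots,1)$.

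**Definition 3.6** For $\lambda\in\Lambda$, let $\mathcal G_\lambda$ be the set of all functions
$$g(X)=\min\{\lambda\cdot\mathrm{Cost}_{\mathcal P}(x)\mid x|_T=X\},$$
where $\mathcal P$ is an instance, $T$ is a set of variables whose lists are trade-off pairs, and $X$ ranges over the product of those lists. We say that $\Gamma$ has **separable trade-offs** if every function in every $\mathcal G_\lambda$ is separable.

The set $\mathcal G_\lambda$ is closed under fixing an argument and minimising over an argument. It is also closed under adding functions, provided that each shared argument ranges over the same pair in all of them.

## 4 A Family of NP-hard Languages

In this section we show that $\Gamma$ is NP-hard unless it has separable trade-offs. We name the two values of each argument $0$ and $1$, independently for different arguments. The first lemma uses trade-offs to count.

**Lemma 4.1** *Fix two trade-off pairs, possibly equal, and $\lambda\in\Lambda$. Let $U$ and $W$ be disjoint sets of variables of $\mathcal P$, having the first and second pair respectively as their lists. With an oracle for $\mathrm{Budget}(\Gamma)$, one can compute in polynomial time the least $\lambda$-cost of an assignment with exactly $k$ ones in $U$ and $\ell$ ones in $W$.*

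**Proof:** Let witnesses for the two pairs have ideal costs $p_0,p_1$ and $q_0,q_1$. Put
$$\pi_k=kp_1+(|U|-k)p_0,\qquad\rho_\ell=\ell q_1+(|W|-\ell)q_0.$$
Let $B$ bound the coordinates of the finite costs of $\mathcal P$, and let $q$ bound those of $q_0,q_1$. Set $N=B+1$ and $M=B+1+N|W|q$. Attach $M$ copies of the first witness to each variable in $U$, and $N$ copies of the second to each variable in $W$.

An assignment $x$ for $\mathcal P$ with $k'$ ones in $U$ and $\ell'$ ones in $W$ has an extension of cost $\mathrm{Cost}_{\mathcal P}(x)+M\pi_{k'}+N\rho_{\ell'}$. Every other extension costs at least as much.

For $b\in\{0,\dots,B\}^d$, consider the budget $b+M\pi_k+N\rho_\ell$. If $k'\ne k$, then $\pi_{k'}-\pi_k$ has a coordinate which is at least $1$, because $p_0$ and $p_1$ are incomparable. The budget is then exceeded, by the choice of $M$. If $k'=k$ and $\ell'\ne\ell$, it is exceeded by the choice of $N$. Hence the budget can be met exactly when some $x$ with the required counts has cost at most $b$. It remains to try every $b$. □

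The next reduction follows the usual one from Clique to the knapsack problem with precedence constraints [12].

**Lemma 4.2** *If some binary function $g\in\mathcal G_\lambda$ is not separable, then $\Gamma$ is NP-hard.*

**Proof:** Either $g$ has exactly three feasible tuples, or it has four and $g(0,0)+g(1,1)\ne g(0,1)+g(1,0)$. In both cases the values can be named so that
$$g(x,y)=\kappa+\alpha x+\beta y\quad\text{for }(x,y)\ne(0,1),\qquad g(0,1)=\kappa+\beta+\gamma,$$
where $\kappa,\alpha,\beta$ are rational and $0<\gamma\le\infty$.

Given a graph with $n$ vertices and an integer $k\ge2$, introduce a variable $x_v$ for each vertex and a variable $y_e$ for each edge. Add $g(x_v,y_e)$ whenever $v\in e$, and add $n-\deg(v)$ copies of $g(x_v,0)$ for each $v$. Each occurrence of $g$ is implemented by a copy of its defining instance.

Require exactly $k$ of the $x_v$, and exactly $\ell=\binom k2$ of the $y_e$, to equal $1$. The sum is then $n^2\kappa+nk\alpha+2\ell\beta$, plus $\gamma$ for each incidence $v\in e$ with $x_v=0$ and $y_e=1$. Such incidences can be avoided if and only if the graph has a clique of size $k$. The result follows from Lemma 4.1. □

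**Lemma 4.3** *If some ternary $g\in\mathcal G_\lambda$ has $\mathrm{Feas}(g)=\{(x,y,z)\mid x+y+z\equiv1\pmod2\}$, then $\Gamma$ is NP-hard.*

**Proof:** Minimise
$$g(x_1,y,z)+g(x_2,y',z)+g(x_3,y,z')+g(x_4,y',z')$$
over $y,y',z,z'$, and fix $x_4=0$. The result is finite exactly when $x_1+x_2+x_3$ is even, and its three arguments range over the same pair.

Given a graph, apply this function to $(x_u,x_v,x_e)$ for each edge $e=uv$. There is a feasible assignment with exactly $k$ edge variables equal to $1$ if and only if the graph has a cut of size $k$. By Lemma 4.1, we can therefore solve Max-Cut. □

**Theorem 4.4** *A list language that does not have separable trade-offs is NP-hard.*

**Proof:** Suppose that neither Lemma 4.2 nor Lemma 4.3 applies. We show that every $g\in\mathcal G_\lambda$ with $\mathrm{Feas}(g)\ne\emptyset$ is separable.

The projection of $\mathrm{Feas}(g)$ onto two non-constant coordinates cannot have three tuples, so it is either a bijection or the full product. The bijections divide the non-constant coordinates into classes. Keep one coordinate from each class, and minimise over all the others, obtaining $h\in\mathcal G_\lambda$. The discarded coordinates are determined by those kept, so it suffices to show that $h$ is a sum of finite unary functions.

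Suppose that $h$ takes an infinite value. Choose a minimal set of coordinates on which the projection $R$ of $\mathrm{Feas}(h)$ is not full. This set has at least three elements. By minimality, every tuple at Hamming distance one from a tuple outside $R$ lies in $R$.

Name the values so that the zero tuple is outside $R$, and fix all but three coordinates to $0$. The resulting relation contains $100$, $010$ and $001$, but not $000$. It contains none of $110$, $101$, $011$, since otherwise fixing one more coordinate would leave exactly three tuples. Hence it contains $111$, and Lemma 4.3 applies, a contradiction.

Thus $h$ is finite everywhere. Fixing all but two of its arguments always gives a separable function, so all its mixed second differences vanish. Hence $h$ is a sum of unary functions. □

## 5 Tractable List Languages

Throughout Sections 5.1 and 5.2 we assume that $\Gamma$ has separable trade-offs and that $\Gamma_\Sigma$ is tractable. In particular, we can test feasibility and minimise total cost under any restriction of the lists.

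The algorithm has two stages. The first deletes values until any two values in the same list form a trade-off pair. The second decomposes the resulting instance.

### 5.1 Removing values

Let $\{a,c\}$ be a pair which is not a trade-off pair. A **test** for $\{a,c\}$ consists of an instance, a variable $v$ with list $\{a,c\}$, and a set $T$ of variables whose lists are trade-off pairs. For an assignment $X$ to $T$, let $F_a(X)$ and $F_c(X)$ be the least total costs of extensions of $X$ with $v=a$ and $v=c$ respectively.

**Lemma 5.1** *No test has assignments $X,Y$ with $F_a(X)<F_c(X)$ and $F_c(Y)<F_a(Y)$.*

**Proof:** Suppose otherwise, and take two copies of the instance which share only $v$. They define the separable function
$$G(Z,Z')=\min\{F_a(Z)+F_a(Z'),\ F_c(Z)+F_c(Z')\}.$$
The values $G(X,X)=2F_a(X)$ and $G(Y,Y)=2F_c(Y)$ are finite, whereas
$$G(X,Y)=G(Y,X)>F_a(X)+F_c(Y).$$
Thus Equation (1) fails when we exchange the second halves of $(X,X)$ and $(Y,Y)$. Hence some variable $w$ of the first copy, with $X(w)\ne Y(w)$, is tied to a variable of the second copy.

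If $F_a(Z)$ is finite then $(Z,X)$ is feasible for $G$, and the tie gives $Z(w)=X(w)$. Similarly, if $F_c(Z)$ is finite then $Z(w)=Y(w)$. By Lemma 3.5, $\{a,c\}$ is a trade-off pair, a contradiction. □

We also need a rule for breaking ties. Write $a\triangleright c$ if some test has assignments $X,Y$ with
$$F_a(X)<F_c(X),\qquad F_c(Y)\le F_a(Y),\qquad F_c(Y)<\infty.$$

**Lemma 5.2** *We cannot have both $a\triangleright c$ and $c\triangleright a$.*

**Proof:** Suppose that the first relation is shown by $X,Y$ in one test, and the second by $X',Y'$ in another. Join the two tests at $v$. In the joined test $a$ is strictly better at $(X,Y')$, and $c$ is strictly better at $(Y,X')$. This contradicts Lemma 5.1. □

The trade-off pairs and the relation $\triangleright$ depend only on $\Gamma$, so they can be built into the algorithm.

**Proposition 5.3** *In polynomial time, the lists of any instance can be reduced, without changing its front, so that any two values in the same list form a trade-off pair.*

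**Proof:** Suppose that $a,c\in L_v$ are distinct and do not form a trade-off pair. Compute the least total costs $s_a$ and $s_c$ of $\mathcal P[v=a]$ and $\mathcal P[v=c]$. By Lemma 5.2, we can name the two values so that either $s_c<s_a$, or $s_c=s_a$ and $a\not\triangleright c$. We claim that deleting $a$ from $L_v$ preserves the front. Repeating this step then proves the result.

Let $x$ be feasible with $x(v)=a$. Then $s_c$ is finite, and we choose $y$ with $y(v)=c$ and total cost $s_c$. Let $T$ be the set of variables $w$ for which $\{x(w),y(w)\}$ is a trade-off pair. The instance $\mathcal P[x,y]$, with $v$ and $T$, is a test. Put $X=x|_T$ and $Y=y|_T$.

By Lemma 3.4, the instance obtained from $\mathcal P[x,y]$ by fixing $T$ to $X$ has an ideal assignment. If one of its ideal assignments has $v=c$, then that assignment costs at most as much as $x$ in every objective, as required.

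Otherwise $F_a(X)<F_c(X)$. We also have
$$F_c(Y)=s_c\le s_a\le F_a(Y).$$
If $s_c<s_a$, this contradicts Lemma 5.1. If $s_c=s_a$, it shows that $a\triangleright c$, contrary to our choice. □

### 5.2 Decomposing the instance

Let $\mathcal P$ be a feasible instance in which any two values in the same list form a trade-off pair. This property survives further restriction of the lists. We **trim** the lists by deleting every value which occurs in no feasible assignment. A variable is **active** if its trimmed list has at least two values.

For distinct active variables $v,w$, let $R_{vw}$ be the projection of the set of feasible assignments onto $(v,w)$. We say that $v$ and $w$ are **linked** if $R_{vw}\ne L_v\times L_w$. The **row** of $a\in L_v$ is the set $\{c\mid(a,c)\in R_{vw}\}$.

By separability, the restriction of $R_{vw}$ to two values on each side never has exactly three tuples. Hence any two rows are equal or disjoint. If $v$ and $w$ are linked, it follows that there are two disjoint rows, and that every row is a proper subset of $L_w$.

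**Lemma 5.4** *If $v,w,z$ are distinct, and $w$ is linked to both $v$ and $z$, then $v$ is linked to $z$.*

**Proof:** Choose $a_1,a_2\in L_v$ with disjoint rows in $R_{vw}$, and $c_1,c_2\in L_z$ with disjoint rows in $R_{zw}$. If $v$ and $z$ are not linked, there are feasible assignments giving $(v,z)$ the values $(a_1,c_1)$, $(a_1,c_2)$ and $(a_2,c_1)$.

Restrict $L_w$ to the values used by these three assignments. Each such value lies in the row of $a_1$ or the row of $c_1$, so $(a_2,c_2)$ is now infeasible. Exactly three tuples remain on $\{a_1,a_2\}\times\{c_1,c_2\}$, contradicting separability. □

The active variables therefore fall into **classes**, with two variables linked exactly when they lie in the same class.

**Lemma 5.5** *Let $x,y$ be feasible, and obtain $x',y'$ by exchanging their values on one class. Then $x',y'$ are feasible and*
$$\mathrm{Cost}_{\mathcal P}(x')+\mathrm{Cost}_{\mathcal P}(y')=\mathrm{Cost}_{\mathcal P}(x)+\mathrm{Cost}_{\mathcal P}(y).$$

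**Proof:** In $\mathcal P[x,y]$, each objective is a separable function of the variables on which $x$ and $y$ differ. By Equation (1), it suffices to show that two such variables $v,w$ cannot be tied in $\mathcal P[x,y]$ unless they are linked in $\mathcal P$.

Suppose that they are tied but not linked. Restrict $L_v$ and $L_w$ to the values used by $x$ and $y$, named $0$ and $1$ respectively. All four combinations for $(v,w)$ are still feasible. Now delete values from the other lists, one at a time, until $\mathcal P[x,y]$ is reached. At every stage the projection onto $(v,w)$ contains $00$ and $11$, so by separability it is either full or equal to $\{00,11\}$.

Consider the step at which it stops being full, and suppose that this step deletes $r$ from $L_z$. Just before the step, both $01$ and $10$ are feasible, but only with $z=r$. At that stage restrict $L_z$ to $\{x(z),r\}$, which is a trade-off pair. The projection onto $(v,w,z)$ contains
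$$(0,0,x(z)),\qquad(0,1,r),\qquad(1,0,r).$$
No coordinate is constant and no two are tied, so by separability this projection is full. It therefore contains $(0,1,x(z))$, a contradiction. □

### 5.3 The dichotomy

**Theorem 5.6** *Let $\Gamma$ be a list language over a finite set, with costs in $\Omega_d$.*

1. *If $\Gamma_\Sigma$ is tractable and $\Gamma$ has separable trade-offs, then $\Gamma$ is tractable.*
2. *If $\Gamma_\Sigma$ is NP-hard, or $\Gamma$ does not have separable trade-offs, then $\Gamma$ is NP-hard.*

*In particular, every list language is tractable or NP-hard.*

**Proof:** Part 2 follows from Theorem 4.4 and the observations before Theorem 2.3. The last sentence follows from Theorem 2.3 and the two parts.

For Part 1, apply Proposition 5.3 and then run the following recursive procedure. If $\mathcal P$ is infeasible, return the empty front. Otherwise trim the lists, find a feasible assignment $x^0$, and compute the classes $K_1,\dots,K_m$. If there are no active variables, return $x^0$.

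Let $\mathcal P_i$ be obtained by fixing every variable outside $K_i$ to its value in $x^0$. By repeated use of Lemma 5.5, the feasible assignments $x$ of $\mathcal P$ are exactly the combinations of feasible assignments $x^i$ of the $\mathcal P_i$. Moreover,
$$\mathrm{Cost}_{\mathcal P}(x)=\mathrm{Cost}_{\mathcal P}(x^0)+\sum_{i=1}^m\big(\mathrm{Cost}_{\mathcal P}(x^i)-\mathrm{Cost}_{\mathcal P}(x^0)\big).$$
We can therefore combine the fronts of the $\mathcal P_i$ one at a time, keeping only minimal costs and one assignment for each. Every intermediate cost is the cost of a feasible assignment of $\mathcal P$, so at most $(B+1)^d$ are kept.

To find the front of $\mathcal P_i$, choose $v\in K_i$ and recursively solve $\mathcal P_i[v=a]$ for each $a\in L_v$. Every other variable in $K_i$ is linked to $v$, so trimming makes its list strictly smaller. The variables outside $K_i$ are fixed. Hence the largest list size decreases at each level, and the recursion has depth at most $|D|$.

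A variable which is active in one call is active in at most $|D|$ of its immediate subcalls. With $n$ variables there are therefore $O(|D|^{|D|}n)$ calls, each taking polynomial time. □

**Example 5.7** Let $D=\{0,1,2\}$ and $d=2$. Take all crisp unary functions, and any finitely many finite unary functions $u$ for which $u(1)-u(0)$ is a rational multiple of $(1,1)$. Add the binary function $\eta$, where $\eta(x,x)=(0,0)$, $\eta(0,1)=\eta(1,0)=(1,1)$, and all other values are infinite.

Each connected component of an instance either takes the value $2$ throughout, or takes values in $\{0,1\}$. In the second case a minimum cut gives its best cost. The two choices may have incomparable costs, and the front is assembled from the components by dynamic programming. Thus one tractable language can combine a submodular part with trade-offs elsewhere in the domain. □

**Proposition 5.8** *The criterion in Theorem 5.6 is decidable.*

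**Proof:** The condition on $\Gamma_\Sigma$ is decidable by Theorem 2.3. We must find the trade-off pairs, and then decide whether Lemma 4.2 or Lemma 4.3 applies. By the proof of Theorem 4.4, this decides separability.

Each of these properties is exhibited by an instance and at most four optimal assignments, one for each feasible tuple of the distinguished variables. Identify variables which agree in all of these assignments. The distinguished variables remain distinct and the chosen assignments survive. Every assignment of the new instance gives an assignment of the old one with the same cost. Hence the property is preserved, and at most $|D|^4$ variables are needed.

There are only finitely many possible constraints on these variables. Fix which of them occur, the distinguished variables, and the chosen assignments. Optimality, incomparability and failure of Equation (1) are then Boolean combinations of homogeneous linear inequalities in the multiplicities of the constraints. Their solvability is decidable, and any rational solution can be scaled to an integer one. □

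## 6 The Boolean Case

Over $\{0,1\}$ we can remove the assumption about lists and make the criterion explicit.

**Definition 6.1** A language $\Gamma$ is **collinear** if there is a non-zero $\delta\in\mathbb Q_{\ge0}^d$ such that $\phi(s)-\phi(t)$ is a rational multiple of $\delta$ for all $\phi\in\Gamma$ and all $s,t\in\mathrm{Feas}(\phi)$.

In a collinear language the finite costs of each instance are totally ordered. Moreover, $\Gamma$ and $\Gamma_\Sigma$ have the same multimorphisms, since the two sides of the inequality in Definition 2.4 differ by a multiple of $\delta$ whenever both are finite.

**Theorem 6.2** *Let $d\ge1$, and let $\Gamma$ be a language over $\{0,1\}$ with costs in $\Omega_d$. Then $\Gamma$ is tractable if it has one of the following multimorphisms:*

1. $\langle\mathbf0\rangle$;
2. $\langle\mathbf1\rangle$;
3. $\langle\mathrm{Max},\mathrm{Max}\rangle$;
4. $\langle\mathrm{Min},\mathrm{Min}\rangle$;
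5. $\langle\mathrm{Min},\mathrm{Max}\rangle$, *provided that $\Gamma$ is also collinear;*
6. $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mjrty}\rangle$;
7. $\langle\mathrm{Mnrty},\mathrm{Mnrty},\mathrm{Mnrty}\rangle$;
8. $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mnrty}\rangle$.

*In all other cases $\Gamma$ is NP-hard.*

Every language with $d=1$ is collinear, so this statement contains Theorem 2.5. Let $\Gamma^c$ be the list language obtained by adding the crisp unary functions to $\Gamma$. We first show that these functions can be simulated outside Cases 1 and 2.

For a function $\phi$ and a tuple $t$, let $\phi_t(v,w)$ be obtained by putting $v$ in the positions where $t$ is $0$, and $w$ in the positions where $t$ is $1$. Thus $\phi_t(0,1)=\phi(t)$.

**Lemma 6.3** *If $\Gamma$ has neither $\langle\mathbf0\rangle$ nor $\langle\mathbf1\rangle$, then $\mathrm{Budget}(\Gamma^c)$ reduces to $\mathrm{Budget}(\Gamma)$ in polynomial time.*

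**Proof:** Choose $\phi\in\Gamma$ and $t$ with $\phi(0,\dots,0)\not\le\phi(t)$. We may take $\phi(t)$ to be minimal in the range of $\phi$. Put $\psi_0=\phi_t$, and define $\psi_1$ in the same way from the failure of $\langle\mathbf1\rangle$. We claim that one of $\psi_0$, $\psi_1$, $\psi_0+\psi_1$ is a function $\psi$ with
$$\psi(0,1)<\infty,\qquad\psi(0,0)\not\le\psi(0,1),\qquad\psi(1,1)\not\le\psi(0,1).\tag{2}$$
Indeed, if neither $\psi_0$ nor $\psi_1$ satisfies (2), minimality gives $\psi_0(1,1)=\psi_0(0,1)$ and $\psi_1(0,0)=\psi_1(0,1)$. Their sum then satisfies (2).

If $\psi(1,0)$ is strictly below $\psi(0,1)$, exchange the two arguments; this preserves (2). Now either $\psi(1,0)\not\le\psi(0,1)$, or these two values are equal.

Suppose that they are equal, and that some function in $\Gamma$ is not invariant under complementing all its arguments. Choose $\phi\in\Gamma$ and $t$ with $\phi(\bar t)\not\le\phi(t)$, and replace $\psi$ by $M\psi+\phi_t$ for a large integer $M$. Then (2) still holds, and $\psi(1,0)\not\le\psi(0,1)$. We may therefore assume that this last condition holds, or that all functions in $\Gamma$ are invariant under complementation.

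Take an instance over $\Gamma^c$ with no empty list. We may assume that its budget $b$ lies in $\{0,\dots,B\}^d$. Replace the variables fixed to $0$ by one new variable $v$, replace those fixed to $1$ by one new variable $w$, and delete the list constraints. Add $B+1$ copies of $\psi(v,w)$, and increase the budget by $(B+1)\psi(0,1)$.

An assignment within the new budget must have $(v,w)=(0,1)$, after complementing it if necessary in the invariant case. Hence the two budget questions have the same answer. □

**Lemma 6.4** *If $\{0,1\}$ is not a trade-off pair of $\Gamma^c$, then $\Gamma$ is collinear, or has $\langle\mathrm{Min},\mathrm{Min}\rangle$, or has $\langle\mathrm{Max},\mathrm{Max}\rangle$.*

**Proof:** By Lemma 3.4, every feasible instance over $\Gamma^c$ has an ideal assignment. Let $\Delta$ be the set of all vectors
$$\iota(\mathcal P[v=1])-\iota(\mathcal P[v=0]),$$
taken over instances and variables for which both terms exist. Joining instances at $v$ shows that $\Delta$ is closed under addition. By hypothesis, every element of $\Delta$ is comparable with $0$.

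Suppose that $\Delta$ contains non-zero vectors $p\ge0$ and $-q\le0$. If $p$ and $q$ were not proportional, some positive integer combination of $p$ and $-q$ would have coordinates of both signs. It follows that one of three alternatives holds:

- $\Delta$ lies on a line spanned by a non-negative vector;
- $\Delta\ne\{0\}$ and all its elements are non-negative;
- $\Delta\ne\{0\}$ and all its elements are non-positive.

Let $\phi\in\Gamma$ and $s,t\in\mathrm{Feas}(\phi)$. Fix the positions where $s$ and $t$ agree. Put $v$ in the positions where $s<t$, and $w$ in those where $s>t$. This gives a binary function $g(v,w)$ with
$$g(0,1)=\phi(s),\quad g(1,0)=\phi(t),\quad g(0,0)=\phi(s\wedge t),\quad g(1,1)=\phi(s\vee t).$$
If $g(0,0)$ is finite, then $g(0,1)-g(0,0)$ and $g(1,0)-g(0,0)$ lie in $\Delta$. If $g(1,1)$ is finite, then $g(1,1)-g(0,1)$ and $g(1,1)-g(1,0)$ lie in $\Delta$. If neither is finite, then $g(1,0)-g(0,1)$ lies in $\Delta$. In every case $\phi(t)-\phi(s)$ is in the linear span of $\Delta$. Hence $\Gamma$ is collinear under the first alternative.

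Under the second alternative, choose a non-zero $p\in\Delta$. Suppose that $g(0,0)=\infty$, and attach to $w$ a number $M$ of copies of an instance giving $p$. Since $v=0$ forces $w=1$, the resulting element of $\Delta$ at $v$ is at most $g(1,0)-g(0,1)-Mp$. This has a negative coordinate for large $M$, a contradiction. Hence $\phi(s\wedge t)$ is finite, and it is at most both $\phi(s)$ and $\phi(t)$. Thus $\Gamma$ has $\langle\mathrm{Min},\mathrm{Min}\rangle$.

The third alternative is symmetric. □

**Proof of Theorem 6.2:** We begin with tractability. In Cases 1–7 the language $\Gamma_\Sigma$ is tractable by Theorem 2.5, so it suffices to show that every feasible instance has an ideal assignment.

In Cases 1 and 2 a constant assignment is ideal. In Case 4 the feasible assignments are closed under Min, so there is a least one, $x^0$. For any feasible $x$, the multimorphism gives $2\,\mathrm{Cost}_{\mathcal P}(x^0)\le\mathrm{Cost}_{\mathcal P}(x^0)+\mathrm{Cost}_{\mathcal P}(x)$, so $x^0$ is ideal. Case 3 is symmetric. In Case 5 the finite costs are totally ordered. In Cases 6 and 7, applying the multimorphism to $(s,s,t)$ and $(t,t,s)$ shows that each function has at most one finite value.

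In Case 8, $\Gamma^c$ has the same multimorphism. Multimorphisms are preserved by addition and minimisation [6, Theorem 4.5], so $\Gamma^c$ has separable trade-offs. Its total-cost language is tractable by Theorem 2.5, and Theorem 5.6 applies.

Now suppose that none of the eight cases holds. If $\{0,1\}$ is a trade-off pair of $\Gamma^c$, then each objective of each function in $\Gamma$ belongs to some $\mathcal G_\lambda$. One of these is not separable, because Case 8 fails. By Theorem 4.4 and Lemma 6.3, $\Gamma$ is NP-hard.

Otherwise $\Gamma$ is collinear, by Lemma 6.4. Then $\Gamma_\Sigma$ has the same multimorphisms as $\Gamma$, and so has none of those in Theorem 2.5. Hence $\Gamma_\Sigma$ is NP-hard, and so is $\Gamma$. □

The theorem also classifies the problem of attaining a prescribed cost.

**Corollary 6.5** *Let $\Gamma$ be a Boolean language with $d=1$. Deciding whether an instance has an assignment of exactly a given finite cost is polynomial in each of the following cases, and NP-hard otherwise:*

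- *$\Gamma$ has $\langle\mathrm{Mjrty},\mathrm{Mjrty},\mathrm{Mnrty}\rangle$;*
- *each function in $\Gamma$ has at most one finite value, and $\Gamma$ has a multimorphism from Theorem 2.5.*

**Proof:** Let $M$ bound the finite values in $\Gamma$, and replace each finite value $\alpha$ by $(\alpha,M-\alpha)$. A budget now confines the original cost to an interval, so the budget problem and the exact problem are Turing-equivalent.

For the new language, each of Cases 1–7 forces every function to have at most one finite value. Case 8 holds exactly when the original functions are separable. The result follows from Theorem 6.2. □

## 7 A Three-Valued Language Outside the Dichotomy

In this section we show that Theorem 5.6 cannot be expected to hold for all languages, even those with finite costs. Crisp problems of intermediate complexity were previously obtained from global modular constraints in [2].

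Let $D=\{0,1,2\}$ and $d=2$, and let $\Gamma_3$ consist of the two functions
$$u(x)=(x,\,2-x),\qquad\nu(x,y)=\begin{cases}(1,1)&\text{if }x=y=1,\\(0,0)&\text{otherwise.}\end{cases}$$

**Theorem 7.1** *The front of an instance of size $N$ over $\Gamma_3$ can be computed in time $N^{O(\log N)}$. If $\mathrm{Budget}(\Gamma_3)$ is in P, then $\mathrm{FPT}=\mathrm{W}[1]$. Both statements remain true after adding the crisp unary constraints that fix a variable to one value.*

**Proof:** Let $w_v$ be the number of constraints $u(v)$, and put $m=\sum_vw_v$. For the upper bound we use a pigeonhole exchange of the kind used in [8].

Given a point of the front, choose an assignment attaining it for which the set $I$ of unfixed variables with value $1$ is smallest. If $2^{|I|}>m+1$, then two distinct subsets of $I$ have the same total weight. Removing their intersection leaves disjoint sets of equal weight, not both empty. Change the variables in one set to $0$, and those in the other to $2$. The cost from $u$ is unchanged and the cost from $\nu$ does not increase. This contradicts the choice of $I$.

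Hence $|I|\le\log_2(m+1)$, and we can try all such sets. Once $I$ is chosen, the cost from $\nu$ is determined. The attainable costs from $u$ are found by solving a subset-sum problem with weights of total at most $m$.

For the lower bound we use Multicoloured Independent Set, which is W[1]-hard by complementation from [9]. The input is a graph on $n$ vertices, partitioned into $V_1,\dots,V_k$. The question is whether some independent set has one vertex in each part.

Put $M=k2^k$. Introduce a variable for each vertex, apply $\nu$ to each edge, and apply $u$ exactly $M+2^{j-1}$ times to each vertex of $V_j$. Let $m$ be the total number of applications of $u$, and put $t=kM+2^k-1$. Use the budget $(t,\,2m-t)$.

The constraints $u$ always have total cost $2m$. An assignment $x$ therefore meets the budget exactly when the vertices with value $1$ are independent and
$$\sum_{j=1}^kn_j\,(M+2^{j-1})=kM+2^k-1,\qquad\text{where }n_j=\sum_{v\in V_j}x(v).$$
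By the choice of $M$, this equation forces $\sum_jn_j=k$, and hence $\sum_jn_j2^{j-1}=2^k-1$. Any expression of $2^k-1$ as a sum of powers of two, other than its binary expansion, has more than $k$ terms, because equal powers can be merged. The equation therefore holds exactly when every $n_j$ is $1$. This means that each part has one vertex with value $1$ and all its other vertices have value $0$.

The instance has size $2^{O(k)}n^{O(1)}$, so a polynomial algorithm for $\mathrm{Budget}(\Gamma_3)$ would give $\mathrm{FPT}=\mathrm{W}[1]$. □

Thus $\Gamma_3$ is not tractable unless $\mathrm{FPT}=\mathrm{W}[1]$, and it is not NP-hard unless every problem in NP can be solved in time $N^{O(\log N)}$. Under these two assumptions, neither Theorem 2.3 nor the finite-valued dichotomy of [19] extends to unweighted instances with two objectives.

## 8 Conclusions and Future Work

We have classified finite Boolean languages with any fixed number of rational objectives. This answers the question in [6] about partially ordered costs for the coordinatewise order on two-valued domains. Multimorphisms still describe the tractable cases, with collinearity as the one additional condition.

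Over larger domains we have obtained a dichotomy for list languages, and for all languages when weights are written in binary. Together these results divide the weighted problem for list languages into three cases: polynomial, NP-hard but solvable in pseudo-polynomial time, and strongly NP-hard.

We have not classified unweighted languages without lists on three or more values. Theorem 7.1 indicates that such a classification would have to accommodate problems of intermediate complexity. Another direction is to consider partial orders that do not arise from finitely many additive objectives. Our arguments cancel common summands, so they do not apply directly when the aggregation operation has a ceiling or is idempotent.

## References

[1] S. Bistarelli, U. Montanari, and F. Rossi. Semiring-based constraint satisfaction and optimization. *Journal of the ACM*, 44(2):201–236, 1997.

[2] J. Brakensiek, S. Gopi, and V. Guruswami. CSPs with global modular constraints: algorithms and hardness via polynomial representations. In *Proceedings of STOC*, 2019.

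[3] A.A. Bulatov. Complexity of conservative constraint satisfaction problems. *ACM Transactions on Computational Logic*, 12(4), 2011.

[4] A.A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS*, 2017.

[5] A.A. Bulatov and D. Marx. The complexity of global cardinality constraints. *Logical Methods in Computer Science*, 6(4), 2010.

[6] D.A. Cohen, M.C. Cooper, P.G. Jeavons, and A.A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170(11):983–1016, 2006.

[7] N. Creignou, H. Schnoor, and I. Schnoor. Nonuniform Boolean constraint satisfaction problems with cardinality constraint. *ACM Transactions on Computational Logic*, 11(4), 2010.

[8] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.

[9] M.R. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1):53–61, 2009.

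[10] P. Fulla and S. Živný. On planar valued CSPs. arXiv:1602.06323, 2016.

[11] M.R. Garey and D.S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[12] D.S. Johnson and K.A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1):1–14, 1983.

[13] E.J. Kim, S. Kratsch, M. Pilipczuk, and M. Wahlström. Flow-augmentation III: Complexity dichotomy for Boolean CSPs parameterized by the number of unsatisfied constraints. In *Proceedings of SODA*, 2023.

[14] V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3):1087–1110, 2017.

[15] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.

[16] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *Proceedings of ICALP*, 2015.

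[17] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 2000.

[18] E. Rollon and J. Larrosa. Bucket elimination for multiobjective optimization problems. *Journal of Heuristics*, 12:307–328, 2006.

[19] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

[20] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.
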